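# A Short Proof for the Smoothed Satisfaction of Voting Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia (2021) determined how likely a positional scoring rule is to satisfy the Condorcet criterion when an adversary assigns the voters independent noisy preferences. The answer is $1-\exp(-\Theta(n))$, $\exp(-\Theta(n))$, $\Theta(n^{-1/2})$, or bounded away from both $0$ and $1$, with an explicit condition for each case. The original proof rests on a general theorem about Poisson multinomial variables in polyhedra. We prove the whole classification from two short lemmas, one by Cauchy–Schwarz and one by conditioning on all but a set of fair coin flips. The proof allows real scores and every $n\ge 15$. The same lemmas give Xia's classification for elimination rules and his $1-\Theta(n^{-1/2})$ rate for participation.

## 1 Introduction

No scoring rule always elects the Condorcet winner [1]. With four or more alternatives, every rule that does so sometimes rewards a voter for staying home [8]. These results do not say how often the failures occur.

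The smoothed framework of Xia [12] measures their frequency. An adversary gives each of $n$ voters a distribution from a set $\Pi$, and the votes are drawn independently. The *smoothed satisfaction* of an axiom $\mathrm{Ax}$ under a rule $r$ is

$$\widetilde{\mathrm{Ax}}^{\min}_\Pi(r,n)=\inf_{\vec\pi\in\Pi^n}\ \Pr_{P\sim\vec\pi}\,(r\text{ satisfies Ax at }P).\tag{1}$$

Xia [14] found the asymptotics of (1) for the Condorcet criterion (CC) and participation (Par). His proofs encode the axioms as unions of polyhedra, determine which polyhedra contain integer points, compute the dimensions of their characteristic cones, and apply the main technical theorem of [13]. Yet the only polynomial rate in the answers is $n^{-1/2}$, the rate at which fair coins split evenly.

**Can the classification be proved with no local estimate beyond the one for fair coins?**

**Example 1.** Use plurality with three alternatives. Let $\Pi=\{\pi\}$, where $\pi$ gives probability $0.2$ to each of $123,132$, probability $0.25$ to each of $231,321$, and probability $0.05$ to each of $213,312$. Up to an exponentially rare event, alternative $1$ wins the election but loses to both $2$ and $3$ head to head. Then CC holds only if $2$ and $3$ tie exactly. This has probability $\Theta(n^{-1/2})$ for even $n$ and is impossible for odd $n$.

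### 1.1 Our Contributions

**First, a short proof of the main theorem of [14] (Theorem 1).** Two observations replace the polyhedral analysis.

- Changing each voter's distribution by $O(n^{-1/2})$ moves the expected histogram by order $\sqrt n$ in any chosen direction, and the likelihood ratio has bounded second moment. So every open cone of outcomes that touches the mean has constant probability (Lemma 1).
- A constant fraction of the voters can be regarded as tossing a fair coin between two given rankings. Once everything else is revealed, a tie is a binomial event (Lemma 2).

Apart from Chebyshev's and Hoeffding's inequalities, the only probability estimate we quote is Stirling's estimate for binomial coefficients. No result of [12, 13, 14] is assumed. The complete proof is Appendix A together with Appendix B.1.

**Second, the other classifications in [14] (Theorems 2 and 3).** For elimination rules, only the first step of the proof changes. For participation, one argument covers all the rules, given one example for Condorcet-consistent rules and one for elimination rules.

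### 1.2 Related Work and Discussions

**Smoothed CC and Par.** The classifications and their case conditions are due to Xia [14]. We also reuse and reprove two of his combinatorial observations: the orientation of ties in Step 4 of Appendix B.1, and the link between elimination rules and the Condorcet loser criterion.

Flanigan, Halpern and Psomas [2] give simpler arguments for part of the picture, in a slightly narrower model. They show that small noise does not remove violations of CC, and that violations of Par become rare. They do not derive the four-case classification, and we know of no earlier proof of it other than that of [14].

The closest work on Par is [15]. It proves an $\Omega(n^{-1/2})$ bound on violations of CC or Par under arbitrary rules, by reversing about $\sqrt n$ votes and applying a multivariate pointwise bound from [13]. We borrow the reversals and replace the pointwise bound by Lemmas 1 and 2. The link between reversal and abstention is due to Sanver and Zwicker [11]; see also Peters [10].

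**Techniques.** Lemma 1 is the standard second-moment argument for contiguity, a notion due to Le Cam [4]. Lemma 2 uses Bernoulli part extraction [6]. Mossel, Procaccia and Rácz [7] studied changes of order $\sqrt n$ to i.i.d. profiles. We realize majority graphs in the manner of McGarvey [5]. The profile in Step 1 of Appendix B.1 extends a type of example due to Fishburn [1]. The Condorcet example in Appendix C is Moulin's [8], and the elimination pattern there is the one used in [14].

## 2 Preliminaries

Fix a set $\mathcal A=\{1,\dots,m\}$ of $m\ge3$ alternatives, and let $\mathcal L$ be the set of rankings of $\mathcal A$. The *histogram* of a profile is the vector in $\mathbb R^{\mathcal L}$ that counts its votes. We treat every $x\in\mathbb R^{\mathcal L}$ as a weighted profile, with negative weights allowed. Write $e_R$ for the unit vector of a ranking $R$, $\mathbf 1$ for the all-ones vector, $\pi_{\rm uni}=\mathbf 1/m!$, and $\|\cdot\|$ for the Euclidean norm.

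**Majority margins.** The margin $w_x(a,b)$ is the weight of the rankings with $a\succ b$ minus the weight of those with $b\succ a$. We say that $a$ *beats* $b$ if it is positive.

- A *Condorcet winner* beats all other alternatives.
- $\mathrm{WCW}(x)$ is the set of *weak Condorcet winners*, the alternatives that nobody beats.
- Two tied alternatives that both beat all the rest are *almost Condorcet winners*.

The vector
$$d_{ab}=e_{[a\succ b\succ\text{others}]}-e_{[b\succ a\succ\text{others}]},$$
with the others in the same order in both rankings, adds $2$ to $w(a,b)$ and leaves every other pair's margin unchanged.

**Voting rules.** A *positional scoring rule* $\bar r$ gives $s_i$ points for position $i$, where $s_1\ge\dots\ge s_m$ are real and $s_1>s_m$. The set $\bar r(x)$ consists of the alternatives $a$ with the largest total score $s_x(a)$.

A *multi-round score-based elimination (MRSE) rule* $\bar r=(\bar r_2,\dots,\bar r_m)$ repeatedly deletes an alternative of lowest score, using the scoring rule $\bar r_i$ when $i$ alternatives remain. Each way of breaking ties gives a *run*, and $\bar r(x)$ is the set of alternatives that survive some run.

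A *refinement* $r$ of $\bar r$ selects a nonempty subset of the winners at each profile, in any manner. A *generalized scoring rule (GSR)* selects one winner, determined by the signs of finitely many linear forms of the histogram.

**Axioms of voting.** CC holds at $P$ if there is no Condorcet winner or the Condorcet winner belongs to $r(P)$. For a single-winner rule, Par holds at $P$ if no voter strictly prefers the winner obtained by deleting her vote. A scoring rule satisfies the *Condorcet loser criterion (CL)* if an alternative beaten by all others is never among its winners.

**The model.** Throughout, $\Pi$ is a nonempty closed set of distributions on $\mathcal L$. It is *strictly positive*: for some $\epsilon>0$, we have $\pi(R)\ge\epsilon$ for all $\pi\in\Pi$ and $R\in\mathcal L$. Its convex hull $K$ is compact.

Given $\vec\pi\in\Pi^n$, let $X$ be the random histogram and let $\mu=\sum_j\pi_j$ be its mean, so $\mu/n\in K$. Implied constants may depend on $m$, $\Pi$ and the rule, but never on $n$ or $\vec\pi$.

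For each $\pi\in K$ the adversary can *aim at* $\pi$, that is, arrange $\|\mu-n\pi\|=O(1)$. To do so, write $\pi$ as a finite convex combination of members of $\Pi$ and round the multiplicities.

**Standard estimates.** Independence gives $\mathbb E\|X-\mu\|^2\le n$. Hoeffding's inequality [3], applied to each coordinate, gives for every fixed $\delta>0$
$$\Pr(\|X-\mu\|\ge\delta n)\le e^{-\Omega(n)}.\tag{2}$$
By Stirling's formula,
$$2^{-N}\tbinom Nz=O(N^{-1/2})\ \text{ for all }z,\qquad 2^{-N}\tbinom Nz=\Omega(N^{-1/2})\ \text{ when }|z-N/2|=O(\sqrt N).\tag{3}$$

## 3 The Smoothed Satisfaction of CC and Par

**Smoothed CC under positional scoring rules.** The classification uses three conditions.

**Definition 1.** A vector $x$ has a *losing Condorcet winner* if it has a Condorcet winner outside $\bar r(x)$. It has a *losing pair* if it has almost Condorcet winners and both are outside $\bar r(x)$. For a scoring rule, $x$ is *fragile* if there are distinct $a\in\mathrm{WCW}(x)$ and $b\in\bar r(x)$.

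All three conditions are invariant under positive scaling of $x$.

**Theorem 1 (Smoothed CC: positional scoring rules).** *Let $r$ be any refinement of a positional scoring rule $\bar r$. For every $n\ge15$,*

$$\widetilde{\mathrm{CC}}^{\min}_\Pi(r,n)=\begin{cases}
1-\exp(-\Theta(n))&\text{if no }\pi\in K\text{ is fragile},\\[3pt]
\exp(-\Theta(n))&\text{if some }\pi\in K\text{ has a losing Condorcet winner,}\\
&\text{or }n\text{ is odd and some }\pi\in K\text{ has a losing pair},\\[3pt]
\Theta(n^{-1/2})&\text{if }n\text{ is even, some }\pi\in K\text{ has a losing pair,}\\
&\text{and none has a losing Condorcet winner},\\[3pt]
\Theta(1)\wedge(1-\Theta(1))&\text{otherwise.}
\end{cases}\tag{4}$$

The last expression means that the value is bounded away from $0$ and $1$.

**Comparison with the original statement.** A distribution $\pi$ is not fragile exactly when $\mathrm{WCW}(\pi)$ is empty or $\mathrm{WCW}(\pi)=\bar r(\pi)$ is a singleton. This is the condition $|\mathrm{WCW}(\pi)|\cdot|\bar r(\pi)\cup\mathrm{WCW}(\pi)|\le1$ of [14]. Thus (4) combines the even and odd cases of [14, Theorem 1], which assumes integer scores and $n\ge 8m+49$.

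**Smoothed CC under MRSE rules.** For an MRSE rule, call $x$ *fragile* if some run at $x$ deletes a member of $\mathrm{WCW}(x)$ in a round whose scoring rule fails CL.

**Theorem 2 (Smoothed CC: MRSE rules).** *Let $r$ be any refinement of an MRSE rule $(\bar r_2,\dots,\bar r_m)$. If every $\bar r_i$ satisfies CL, then $\widetilde{\mathrm{CC}}^{\min}_\Pi(r,n)=1$ for all $n$. Otherwise (4) holds for all sufficiently large $n$.*

This is [14, Theorem 2] for both parities, with real scores allowed. The asymptotic cases there must also be read for large $n$, since STV, for example, satisfies CC at every two-voter profile.

**Proof sketch for Theorems 1 and 2.** A fragile mean touches an open cone of violations, and otherwise (2) makes violations exponentially rare. Near a losing Condorcet winner CC fails, and near a losing pair it requires a tie. Every other mean touches an open cone on which CC holds. The two lemmas of Section 4 turn these statements into probabilities. Full proofs are in Appendix B.

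**The smoothed satisfaction of Par.**

**Theorem 3 (Smoothed Par).** *Let $m\ge4$ and $\pi_{\rm uni}\in K$. Let $r$ be a GSR that either satisfies CC at every profile or refines an MRSE rule. For all sufficiently large $n$,*
$$\widetilde{\mathrm{Par}}^{\min}_\Pi(r,n)=1-\Theta(n^{-1/2}).$$

The first class contains the GSR refinements of maximin, ranked pairs, Schulze, Copeland and the Condorcetified scoring rules. Theorem 3 therefore covers Theorems 3–6 as stated in Section 3 of [14]. It is proved in Appendix C.

## 4 Beyond CC and Par: The Tilting and Coin Lemmas

Neither lemma refers to a voting rule. Both hold for all sufficiently large $n$, uniformly in $\vec\pi\in\Pi^n$.

**Definition 2.** A *cell* is a nonempty set $C=\{x:h_1(x)>0,\dots,h_k(x)>0\}$, where the $h_i$ are linear forms with $h_i(\mathbf 1)=0$. Let $\overline C$ be the set defined by the corresponding weak inequalities.

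A cell is an open cone, is invariant under adding multiples of $\mathbf 1$, and satisfies $\overline C+C\subseteq C$. Margins and score differences vanish at $\mathbf 1$, also after some alternatives are deleted, so they may serve as the $h_i$.

**Lemma 1 (Tilting lemma).**

(a) *For each fixed $v\in\mathbb R^{\mathcal L}$ with coordinate sum $0$, we have $\Pr(\|X-\mu-\sqrt n\,v\|\le2\sqrt n)=\Omega(1)$.*

(b) *For each fixed cell $C$, if $\mu$ is within distance $\sqrt n$ of $\overline C$, then $\Pr(X\in C)=\Omega(1)$.*

**Lemma 2 (Coin lemma).** *Fix $L,c>0$. Let $d=e_R-e_{R'}$ with $R\ne R'$, and let $B\subseteq\mathbb R^{\mathcal L}$, possibly depending on $n$.*

(a) *If every set $x+\mathbb Zd$ contains at most $L$ points of $B$, then $\Pr(X\in B)=O(n^{-1/2})$.*

(b) *Suppose that with probability at least $c$ there is an integer $t$ with $|t|\le L\sqrt n$ and $X+td\in B$. Then $\Pr(X\in B)=\Omega(n^{-1/2})$.*

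## 5 Future Work

The two lemmas suffice because these theorems need only one exact tie at a time. We have not reproved the general polyhedral theorem of [13], which also treats simultaneous ties. Using several kinds of coins may simplify that result as well. We have also not tried to optimize the dependence of the constants on $m$ and $\epsilon$.

## A Materials for Section 4: The Two Lemmas

### A.1 Proof of Lemma 1

(a) For large $n$, each $\pi_j+v/\sqrt n$ is a distribution. Let $Q$ be the law of a profile drawn from these distributions, and let $E$ be the event in the statement. Under $Q$ the histogram has mean $\mu+\sqrt n\,v$, so Chebyshev's inequality gives $Q(E)\ge3/4$.

Let $\Lambda$ be the likelihood ratio of $Q$ to the original law. Since the coordinates of $v$ sum to $0$,
$$\mathbb E\Lambda^2=\prod_{j=1}^n\Big(1+\frac1n\sum_R\frac{v_R^2}{\pi_j(R)}\Big)\le e^{\|v\|^2/\epsilon}.$$
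By Cauchy–Schwarz,
$$(3/4)^2\le Q(E)^2=\mathbb E[\Lambda\,1_E]^2\le e^{\|v\|^2/\epsilon}\Pr(E).$$

(b) Pick $v\in C$. Subtract a multiple of $\mathbf 1$ and rescale, so that $v$ has coordinate sum $0$ and the closed ball of radius $3$ about $v$ lies in $C$. Take $y\in\overline C$ with $\|\mu-y\|\le\sqrt n$. On the event $E$, the vector $(X-y)/\sqrt n$ lies in that ball. Hence $X\in y+C\subseteq C$. ∎

### A.2 Proof of Lemma 2

We extract a Bernoulli part from each vote (see [9] for the history of this device). With probability $2\epsilon$, voter $j$ tosses a fair coin between $R$ and $R'$. Otherwise she draws from $(\pi_j-\epsilon e_R-\epsilon e_{R'})/(1-2\epsilon)$. Her vote then has law $\pi_j$.

Let $N$ be the number of voters who toss a coin, and let $Y$ be the histogram that would result if all their coins showed $R'$. Then
$$X=Y+Zd,\qquad\text{where }Z\sim\mathrm{Bin}(N,\tfrac12)\text{ given }(Y,N).$$
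By Hoeffding's inequality, $\epsilon n\le N\le n$ except with probability $e^{-\Omega(n)}$.

(a) Given $(Y,N)$, at most $L$ values of $Z$ put $X$ in $B$. Apply the upper bound in (3).

(b) Chebyshev's inequality gives $\Pr(|Z-N/2|>\sqrt{n/c})\le c/4$. So with probability at least $c/2$, the pair $(Y,N)$ has the following property: $N\ge\epsilon n$, and $Y+zd\in B$ for some integer $z$ with $|z-N/2|\le(L+c^{-1/2})\sqrt n$. Given any such pair, the event $Z=z$ has probability $\Omega(n^{-1/2})$ by (3). ∎

## B Materials for Section 3: Smoothed Condorcet Criterion

Write $S_n=\widetilde{\mathrm{CC}}^{\min}_\Pi(r,n)$.

### B.1 Proof of Theorem 1

**Step 1: Two profiles and two families of cells.** Let $n\ge15$ and $a\neq b$. Put $k=2$ for odd $n$ and $k=3$ for even $n$, and let $u=(n-3k-1)/2$. Consider this $n$-profile.

| Number of votes | Ranking |
|---|---|
| $u+k$ | $a\succ b\succ\text{others}$ |
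| $u$ | $b\succ a\succ\text{others}$ |
| $k$ | $\text{others}\succ a\succ b$ |
| $k+1$ | $b\succ\text{others}\succ a$ |

Here $w(a,b)=k-1>0$, and $w(a,c)=n-4k-2>0$ for every other $c$. Also
$$s(b)-s(a)=(s_1-s_m)+k(s_2-s_{m-1})>0.$$
So $a$ is a losing Condorcet winner, and CC fails.

Next, divide $n$ votes as evenly as possible among the three cyclic shifts of $1\succ2\succ3$, with the other alternatives last. No shift has more than $n/2$ votes, so there is no Condorcet winner, and CC holds.

Every profile has probability at least $\epsilon^n$. Hence
$$\epsilon^n\le S_n\le1-\epsilon^n.\tag{5}$$
In particular, it suffices to prove (4) for large $n$.

Now define two finite families of cells.

- The *good cell* of $a$ requires that $a$ beat every other alternative and have a strictly higher score than each. It contains the sum of all rankings with $a$ first.
- The *bad cell* of $(a,b)$ requires that $a$ beat every other alternative and that $s(b)>s(a)$. It contains the profile in the table.

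Under any refinement, CC holds at the profiles in good cells and fails at those in bad cells. The definitions give three further properties directly.

- **(P1)** For each $a$, the set $\{x:a\in\bar r(x)\}$ is closed.
- **(P2)** If $\mathrm{WCW}(x)\cap\bar r(x)\ne\emptyset$, then $x\in\overline C$ for some good cell $C$.
- **(P3)** The set of fragile vectors is the union of $\overline C$ over the bad cells $C$. It contains every $x$ whose Condorcet winner exists and is not the unique member of $\bar r(x)$.

The remaining steps use nothing else about the rule.

**Step 2: The probability of a violation.** Suppose no point of $K$ is fragile. The fragile set is closed by (P3), so it has positive distance $\delta$ from the compact set $K$. A violation of CC makes $X/n$ fragile, and hence forces $\|X-\mu\|\ge\delta n$. By (2), $1-S_n\le e^{-\Omega(n)}$.

If some $\pi\in K$ is fragile, aim at $\pi$. Then $\mu$ is within $O(1)$ of $\overline C$ for a bad cell $C$, and Lemma 1(b) gives $1-S_n=\Omega(1)$.

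**Step 3: Upper bounds on $S_n$.** Suppose $\pi\in K$ has a losing Condorcet winner or a losing pair, and let $D$ be the set of these one or two alternatives. Aim at $\pi$. By (P1) and (2), the following holds except with probability $e^{-\Omega(n)}$: at $X$, each member of $D$ beats every alternative outside $D$, and $D\cap\bar r(X)=\emptyset$.

On this event CC fails unless $D=\{a,b\}$ and $w_X(a,b)=0$. Such a tie is impossible for odd $n$. For even $n$ it has probability $O(n^{-1/2})$, by Lemma 2(a) with $d=d_{ab}$. Thus $S_n\le e^{-\Omega(n)}$ in the second case of (4), and $S_n=O(n^{-1/2})$ in the third.

**Step 4: Lower bounds on $S_n$.** Suppose no point of $K$ has a losing Condorcet winner. Fix any $\vec\pi\in\Pi^n$ and put $W=\mathrm{WCW}(\mu)$. Only finitely many cells occur below, so the constants are uniform in $\vec\pi$.

*Case 1: $W$ meets $\bar r(\mu)$.* By (P2) and Lemma 1(b), CC holds with probability $\Omega(1)$.

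In the other two cases $W$ is disjoint from $\bar r(\mu)$. Then $\mu$ has no Condorcet winner, since it would be a losing one.

*Case 2: $\mu$ has no almost Condorcet winners.* Draw an edge $a\to b$ whenever $a$ beats $b$ at $\mu$. Every alternative outside $W$ has an incoming edge. We orient some tied pairs so that the members of $W$ have one too.

- If $W=\{a\}$, then $a$ is tied with some $c$. Add $c\to a$.
- If $W=\{a,b\}$, then $a$ and $b$ are tied, and one of them, say $a$, is tied with a third alternative $c$. Add $c\to a\to b$.
- If $|W|\ge3$, add a directed cycle through $W$, whose members are pairwise tied.

Let $C$ be the set of $x$ with $w_x(a,b)>0$ for every edge $a\to b$. It contains the sum of $d_{ab}$ over the edges, so it is a cell. We have $\mu\in\overline C$, and no point of $C$ has a Condorcet winner. By Lemma 1(b), CC holds with probability $\Omega(1)$.

*Case 3: $W=\{a,b\}$ is a losing pair.* We need this case only for even $n$. Let $C$ be the cell in which $a$ beats every alternative outside $W$. It contains $\mu$, so Lemma 1(b) gives $\Pr(X\in C)\ge c$ for a constant $c>0$.

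The margin $w_X(a,b)$ is an even integer with mean $0$ and variance at most $n$. By Chebyshev's inequality, with probability at least $c/2$ we have both $X\in C$ and $|w_X(a,b)|\le\sqrt{2n/c}$. On that event,
$$X-\tfrac12w_X(a,b)\,d_{ab}\ \in\ B:=\{x\in C:w_x(a,b)=0\}.$$
No point of $B$ has a Condorcet winner. By Lemma 2(b), CC holds with probability $\Omega(n^{-1/2})$.

**Conclusion.** The first case of (4) follows from Step 2 and (5), the second from Step 3 and (5), and the third from Steps 3 and 4. In the fourth case, $K$ has a fragile point but no point with a losing Condorcet winner or a losing pair. Step 2 gives $1-S_n=\Omega(1)$. Step 4 gives $S_n=\Omega(1)$, because Case 3 cannot occur. ∎

### B.2 Proof of Theorem 2

We use two observations.

**Negation.** *A scoring rule fails CL if and only if some vector $y$ has a Condorcet winner $a$ of lowest score. In that case $y$ can be chosen so that $a$ is the only alternative of lowest score.*

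If a profile violates CL, take $y$ to be minus its histogram. Conversely, given $y$, subtract a small multiple of the sum of all rankings with $a$ first. Then $a$ is still the Condorcet winner and has the strictly lowest score. All the inequalities are now strict, so we may take $y$ rational and then integral. For a large integer $k$, the profile $k\mathbf 1-y$ violates CL.

**Padding.** *A vector on a set $A$ of alternatives can be extended to $A\cup\{c\}$ so that $c$ is beaten by everyone and has the strictly lowest score, while all margins and score differences on subsets of $A$ are unchanged.*

To do this, add a multiple of $\mathbf 1$ to make all weights positive, and append $c$ to the bottom of every ranking.

If every $\bar r_i$ satisfies CL, negation shows that a Condorcet winner is never deleted. Hence $S_n=1$.

Now suppose some $\bar r_i$ fails CL. For a sequence $O=(o_1,\dots,o_t)$ of distinct alternatives, let $C_O$ be the set of $x$ such that

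- $o_t$ is the Condorcet winner, and
- for each $i\le\min(t,m-1)$, alternative $o_i$ has the strictly lowest score once $o_1,\dots,o_{i-1}$ are deleted.

Call $C_O$ *good* if $t=m$. Call it *bad* if $t<m$ and $\bar r_{m+1-t}$ fails CL. CC holds in the good sets and fails in the bad ones.

These sets are nonempty, hence cells. For a good set, start from the single alternative $o_m$. For a bad set, start from the vector given by negation on $\mathcal A\setminus\{o_1,\dots,o_{t-1}\}$, relabelled so that $o_t$ is its Condorcet winner. In both cases, pad with $o_{t-1},\dots,o_1$ in turn.

Regard a run as an ordering of $\mathcal A$ with the survivor last. Then $x\in\overline{C_O}$ exactly when $o_t\in\mathrm{WCW}(x)$ and some run at $x$ begins with $O$. This gives (P2) and the first assertion of (P3). The second assertion holds because, by negation, a round that deletes a Condorcet winner fails CL. Property (P1) holds because there are finitely many runs, each defined by weak inequalities.

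Finally, a bad cell $C$ exists and $\mathbf 1\in\overline C$. Lemma 1(b), applied to uniformly random votes, shows that $C$ contains an $n$-profile for every large $n$. Together with the cyclic profile of Step 1, this gives (5) for large $n$. Steps 2–4 and the conclusion now apply unchanged. ∎

## C Materials for Section 3: Smoothed Participation

**Proof of Theorem 3.** Let $H$ be a finite set of nonzero linear forms whose signs determine $r$. Enlarge it to contain all margins and, for an MRSE rule, all score differences in all possible rounds.

**Step 1: Violations have probability $O(n^{-1/2})$.** Let $n\ge2$. If deleting a vote changes the winner, it changes the sign of some $h\in H$. Hence $|h(X)|\le\max_R|h(e_R)|$. This $h$ cannot take the same value at every $e_R$, since it would then have the same sign on all nonempty profiles. Apply Lemma 2(a) with a vector $d=e_R-e_{R'}$ such that $h(d)\neq0$, and sum over $h$.

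**Step 2: A harmful direction.** Let $H_0=\{h\in H:h(\mathbf 1)=0\}$. Call $v$ *generic* if no form in $H_0$ vanishes at $v$. For such $v$, let $C(v)$ be the cell on which these forms have the same signs as at $v$.

Fix a ball about $\pi_{\rm uni}$ on which each form outside $H_0$ has constant sign. Call a histogram $x$ of $n$ votes *near-uniform* if $x/n$ lies in this ball. The cell $C(v)$ contains near-uniform histograms, obtained by adding a large multiple of $\mathbf 1$ to one of its integer points. The rule $r$ has the same winner on all of them, which we denote by $\rho(v)$.

If $r$ satisfies CC, then $\rho(v)$ is the Condorcet winner of $v$ whenever there is one. If $r$ refines an MRSE rule, then $\rho(v)$ survives the unique run at $v$.

Write $\mathrm{Rev}(R)$ for the reverse of $R$, and put $f_R=e_R-e_{\mathrm{Rev}(R)}$.

**Claim.** *There are a ranking $R$, a number $\lambda>0$, and generic vectors $v$ and $v'=v+\lambda f_R$ such that $\rho(v)\succ_R\rho(v')$.*

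*Proof for rules satisfying CC (after Moulin [8]).* Suppose the claim is false. Adding $\frac t2f_R$ changes the margins as $t$ votes $R$ would. On a line through a generic point, all but finitely many points are generic.

Let $D_v(b)=\max_c w_v(c,b)\ge0$ be the worst defeat of $b$, where $w_v(b,b)=0$. For generic $v$,
$$w_v(b,a)>D_v(b)\quad\Longrightarrow\quad\rho(v)\ne a.\tag{6}$$
To see this, take $R=[a\succ b\succ\text{others}]$ and choose $t$ strictly between $D_v(b)$ and $w_v(b,a)$ so that $v+\frac t2f_R$ is generic. Its Condorcet winner is $b$, so $\rho(v)=a$ would prove the claim.

Take a generic $v$ close to the profile
$$3\times[1432]+3\times[1423]+5\times[4231]+4\times[2314],$$
with any further alternatives ranked last. Let $R=[3\succ1\succ2\succ4\succ\text{others}]$, and take a generic $v'=v+\lambda f_R$ with $\lambda$ close to $2$. Up to arbitrarily small errors, the margins are as follows.

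| | $w(2,1)$ | $w(3,1)$ | $w(1,4)$ | $w(4,2)$ | $w(4,3)$ | $w(2,3)$ |
|---|---|---|---|---|---|---|
| $v$ | 3 | 3 | 5 | 7 | 7 | 9 |
| $v'$ | −1 | 7 | 9 | 3 | 3 | 5 |

At $v$, implication (6) with $b=1$ excludes $4$ and all further alternatives, and with $b=4$ it excludes $2$ and $3$. So $\rho(v)=1$. At $v'$, taking $b=2$ excludes $3$, and taking $b=3$ excludes $1$. Hence $\rho(v)\succ_R\rho(v')$, a contradiction.

*Proof for MRSE rules.* On the alternatives $\{1,2,3,4\}$, let
$$z=f_{[1423]}+f_{[4231]}+f_{[2314]}+f_{[3142]}.$$
All four scores at $z$ are $0$, and $z$ is invariant under the relabelling $(1\,2)(3\,4)$.

Deleting $3$ leaves $f_{[142]}$ plus the cyclic sum $f_{[142]}+f_{[421]}+f_{[214]}$, which contributes no score. So $2$ has the strictly lowest score and is deleted next. Then $1$ wins, because $w_z(1,4)=4$. By symmetry, deleting $4$ first makes $2$ win.

Add to $z$ a small positive multiple of $e_{[1234]}+e_{[2143]}$. Now $3$ and $4$ tie strictly below $1$ and $2$, and the later rounds have the same outcomes. Pad with $5,\dots,m$ as in Appendix B.2, and call the result $y$.

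Let $R=[4\succ2\succ1\succ3\succ\text{others}]$. In the four-alternative round, adding $f_R$ raises the score of $4$ relative to that of $3$. So for small $\eta>0$, the run at $y-\eta f_R$ deletes $4$ in that round and elects $2$, while the run at $y+\eta f_R$ deletes $3$ and elects $1$. All these deletions are strict, so a small common translation makes both vectors generic without changing the runs. Since $2\succ_R1$, the claim follows. ∎

**Step 3: Violations have probability $\Omega(n^{-1/2})$.** Take $R,\lambda,v,v'$ from the claim. Subtract a common multiple of $\mathbf 1$ from $v$ and $v'$, and rescale both together with $\lambda$. We may then assume that $v$ has coordinate sum $0$ and that the closed balls of radius $3$ about $v$ and $v'$ lie in $C(v)$ and $C(v')$.

Aim at $\pi_{\rm uni}$ and let $T=\lceil\lambda\sqrt n\rceil$. By Lemma 1(a), with probability $\Omega(1)$ we have $\|X-\mu-\sqrt n\,v\|\le2\sqrt n$. On this event, for large $n$, all of
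$$X,\ X+f_R,\ \dots,\ X+Tf_R$$
are near-uniform histograms of $n$ votes. The first lies in $C(v)$ and the last in $C(v')$. Hence two consecutive terms $x$ and $x+f_R$ satisfy $r(x)\succ_R r(x+f_R)$.

If Par held at both terms, then deleting a vote $R$ from $x+f_R$, or a vote $\mathrm{Rev}(R)$ from $x$, would give
$$r(x+f_R)\ \succeq_R\ r(x-e_{\mathrm{Rev}(R)})\ \succeq_R\ r(x),$$
a contradiction. So with probability $\Omega(1)$, Par fails at $X+tf_R$ for some integer $0\le t\le T$. Lemma 2(b), applied with $d=f_R$ to the set of histograms violating Par, gives the bound $\Omega(n^{-1/2})$. Together with Step 1, this proves Theorem 3. ∎
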